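# A Randomized Polynomial-Time Test for Universal Tightness of Strictly Feasible SDP Relaxations of Equality-Constrained Fractional QCQP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum Likelihood (ML) estimation of a structured steering direction is a complex fractional Quadratically Constrained Quadratic Problem (QCQP). Its Semidefinite Programming (SDP) relaxation is called universally tight if it is exact for all data and all disturbance covariances. We allow any number of homogeneous quadratic equalities besides the unit norm constraint, and we assume that the relaxation has a positive definite feasible point. We prove that, for rational input, universal tightness can be decided in randomized polynomial time with bounded error. Equivalently, one can recognize whether a section of the Hermitian positive semidefinite cone through an interior point is generated by rank-one matrices. The test uses only Gaussian elimination. It repeatedly imposes a random null and compares the loss of rank with the number of independent blocks of the current matrix space. Under explicit nondegeneracy conditions, the test extends to an additional uncertainty region given by one general quadratic inequality or by up to three homogeneous ones. It also yields a randomized polynomial-time test for the positive definite extension property of a sensor array.

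**Index terms.** Fractional QCQP, Hidden Convexity, Rank-One Generated Cones, Structured Steering Estimation, Computational Complexity.

## I. INTRODUCTION

De Maio, Huang, Palomar, Zhang, and Farina [1] showed that ML steering estimation under a norm constraint and one quadratic inequality is solved exactly by an SDP. Their proof uses rank-one decomposition theorems [2], [3], which accommodate only a few constraints. They proposed, as future work, to incorporate a specific structure of the steering direction. Shift invariance, conjugate symmetry, and constant modulus can all be expressed by quadratic equalities, but the number of equalities grows with the array. Some structures preserve exactness, as the uniform linear array does, and others destroy it. The designer therefore needs to determine, from the constraints alone, whether the relaxation will always be tight.

For equality constraints, this amounts to asking whether a linear section of the positive semidefinite cone is Rank-One Generated (ROG). Hildebrand [4] studied such cones and classified the real ones up to size four. Known complex examples include sections of codimension at most two, block-Toeplitz matrices [3], [4], and chordal sparsity patterns [5]. For real symmetric matrices, Blekherman, Smith, and Velasco [6] and Blekherman, Sinn, and Velasco [7] characterized the property through varieties of minimal degree and 2-regular ideals. Their criterion does not carry over to Hermitian forms: two Hermitian equations always give an ROG cone, whereas two general quadrics do not generate a 2-regular ideal. Argue, Kılınç-Karzan, and Wang [8] settled the case of two real inequalities. Ai, Liang, and Yuan [9] gave a test for an individual complex instance with four constraints.

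Related recognition problems are hard. It is NP-hard to decide whether the max-cut relaxation is tight for one given objective [10]. The linear programming analogue of the ROG property is integrality of a polyhedron, whose recognition is co-NP-complete [11].

We show that the ROG property can nevertheless be recognized efficiently. For any number of Hermitian equalities with rational data and a positive definite solution, it is decidable in randomized polynomial time in the bit model (Theorem 3.7). The positive definite solution need not be supplied. To our knowledge, no polynomial-time test was known for this problem. The algorithm rests on a necessary and sufficient condition (Theorem 3.6) which can be checked without solving an SDP, computing an eigenvalue, or finding a feasible steering vector.

Two ingredients have precedents. Generic linear sections underlie Cartan's involutivity test and the Bayer–Stillman regularity criterion [12]; the latter is the natural computational companion of [7] in the real case. The link between factorizations of multi-affine polynomials and direct sums is familiar from matroid theory [13].

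Section II formulates the problem. Section III proves the criterion and analyzes the algorithm. Section IV treats uncertainty regions and array geometries, and Section V concludes.

### A. Notation

The symbol $(\cdot)^\dagger$ denotes the conjugate transpose, $j=\sqrt{-1}$, $\mathbb H^n$ is the space of $n\times n$ Hermitian matrices, and $\operatorname{adj}$ is the adjugate. Complex data are *rational* if their real and imaginary parts are. For a matrix space $\mathcal F$, we put $\mathcal Fx=\{Yx:Y\in\mathcal F\}$. The direct sum $\mathcal F_1\oplus\mathcal F_2$ consists of all matrices $\operatorname{diag}(Y_1,Y_2)$ with $Y_i\in\mathcal F_i$.

A set is *constructible* if it is a finite Boolean combination of complex algebraic sets. We use the following standard facts [14], [15].

- **(F1)** Projections of constructible sets are constructible. In a constructible family, the parameters whose fiber has a prescribed dimension form a constructible set. If all nonempty fibers have dimension $d$, the dimension of the family exceeds that of its projection by $d$.
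- **(F2)** A constructible subset of an irreducible variety either contains a nonempty Zariski open set or lies in a proper subvariety. The first case occurs exactly when the subset has full dimension.
- **(F3)** The real points of a complex algebraic set of dimension $d$ form a set of real dimension at most $d$.

## II. STRUCTURED STEERING ESTIMATION: PROBLEM FORMULATION

Consider snapshots $z_t=\alpha_tp+w_t\in\mathbb C^N$ with unknown amplitudes $\alpha_t$ and independent circular Gaussian disturbances of covariance $M\succ0$. The structure of the steering vector is specified by $E_1,\dots,E_m\in\mathbb H^N$:

$$\Omega=\{p:\ \|p\|=1,\ \ p^\dagger E_ip=0,\ i=1,\dots,m\}.$$

With $S=\sum_tz_tz_t^\dagger$, eliminating the amplitudes gives [1]

$$\mathcal P:\quad \max_{p\in\Omega}\ \frac{p^\dagger M^{-1}SM^{-1}p}{p^\dagger M^{-1}p}.\tag{1}$$

The constant-amplitude scenario of [1] gives the same problem with $S$ of rank one. Define

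$$\mathcal L=\{Y\in\mathbb C^{N\times N}:\operatorname{tr}(E_iY)=0\ \text{for all } i\},\qquad L=\mathcal L\cap\mathbb H^N,$$

$$K=\{Z\in L:Z\succeq0\},\qquad \Delta=\{Z\in K:\operatorname{tr}Z=1\}.$$

Thus $\mathcal L=L+jL$. The relaxation of (1) is

$$\mathcal R:\quad\max_{Z\in\Delta}\ \frac{\operatorname{tr}(M^{-1}SM^{-1}Z)}{\operatorname{tr}(M^{-1}Z)},\tag{2}$$

which the Charnes–Cooper transformation turns into one SDP, as in [1]. We call $\mathcal R$ *universally tight* if the optimal values $v(\mathcal R)$ and $v(\mathcal P)$ agree for all $M\succ0$ and $S\succeq0$. An infeasible problem has value $-\infty$. The cone $K$ is *ROG* if each of its elements is a sum of rank-one elements of $K$.

**Assumption A.** The space $L$ contains a positive definite matrix.

This holds, for instance, whenever $\Omega$ spans $\mathbb C^N$. The first part of the next lemma is standard.

**Lemma 2.1:** Let $D\subseteq\Delta$ be nonempty, compact, and convex.

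1. The maximum of the ratio in (2) over $D$ is attained at a rank-one matrix for all $M\succ0$ and $S\succeq0$ if and only if all extreme points of $D$ have rank one. In particular, $\mathcal R$ is universally tight if and only if $K$ is ROG.
2. If $K$ is not ROG, there is a sequence of single-snapshot instances along which $v(\mathcal R)\to\infty$ while $v(\mathcal P)$ stays bounded above.

*Proof:* See Appendix A. ∎

Hence, in either scenario of [1], the relaxation of a structure is always exact or has no finite approximation ratio.

## III. A CRITERION FOR UNIVERSAL TIGHTNESS AND ITS COMPLEXITY

We first define a recursive property of complex matrix spaces which makes no reference to positivity. We then prove that it is equivalent to the ROG property and show how to test it.

### A. Blocks, Random Nulls, and Peelable Spaces

A linear space $\mathcal F\subseteq\mathbb C^{n\times n}$ is *nonsingular* if it contains an invertible matrix. The spaces $\mathcal F$ and $P\mathcal FQ$, with $P,Q$ invertible, are *equivalent*. For nonsingular $\mathcal F$, let $k(\mathcal F)$ be the largest $k$ such that $\mathcal F$ is equivalent to a direct sum of $k$ spaces of square matrices of positive size.

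**Lemma 3.1:** Suppose that $I\in\mathcal F$, and put

$$\mathcal Z(\mathcal F)=\{C\in\mathcal F:\ CY=YC\in\mathcal F\ \text{ for all }Y\in\mathcal F\}.$$

Then $k(\mathcal F)$ is the rank of the bilinear form $\operatorname{tr}(CC')$ on $\mathcal Z(\mathcal F)$. The number $k$ is additive over direct sums. If $\mathcal F^\dagger=\mathcal F$, a decomposition into $k(\mathcal F)$ blocks is obtained by a unitary similarity.

*Proof:* See Appendix B. ∎

Let $Y\in\mathcal F$ have rank $r$, and factor it as $Y=UV$, with $U$ of size $n\times r$ and $V$ of size $r\times n$. Set

$$\mathcal F_Y=\{T\in\mathbb C^{r\times r}:UTV\in\mathcal F\}.\tag{3}$$

This space contains $I$ and is determined by $Y$ up to similarity. If $Y=UU^\dagger\in K$, the smallest face of $K$ containing $Y$ is

$$K_Y=\{UTU^\dagger:\ T\in\mathcal L_Y,\ T\succeq0\}.\tag{4}$$

Thus (3) extends the notion of a face to non-Hermitian matrices. Every face of an ROG cone is ROG.

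Let $\mathcal F$ be nonsingular, with $n\ge1$ and $\ell=\dim\mathcal F$. Let $\rho$ be the maximum of $\dim\mathcal Fu$ over $u\in\mathbb C^n$, and define

$$\mathcal E(\mathcal F)=\{(u,Y):\ \dim\mathcal Fu=\rho,\ \ Y\in\mathcal F,\ \ Yu=0\}.$$

This is a vector bundle over a nonempty Zariski open subset of $\mathbb C^n$. It is therefore irreducible, and

$$\dim\mathcal E(\mathcal F)=n+\ell-\rho\ \ge\ \ell.\tag{5}$$

**Definition 3.2:** The space of $0\times0$ matrices is *peelable*. Let $\mathcal F$ be nonsingular of size $n\ge1$. A matrix $Y\in\mathcal F$ is *admissible* if

- **(a)** $\operatorname{rank}Y=n-k(\mathcal F)$;
- **(b)** no vector $x\ne0$ satisfies $\mathcal Fx\subseteq\operatorname{range}Y$;
- **(c)** $\mathcal F_Y$ is peelable.

The space $\mathcal F$ is *peelable* if the pairs $(u,Y)$ with $Y$ admissible are Zariski dense in $\mathcal E(\mathcal F)$.

Condition (a) makes the recursion well founded. Peelability is invariant under equivalence. We need three further lemmas.

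**Lemma 3.3:** The tuples of $n\times n$ matrices of a given length that span a peelable space form a constructible set. The admissible matrices of a nonsingular space also form a constructible set. A direct sum of nonsingular spaces is peelable if and only if every summand is.

*Proof:* See Appendix C. ∎

**Lemma 3.4:** A peelable space $\mathcal F$ is spanned by its rank-one matrices. If moreover $k(\mathcal F)=1$, its admissible matrices form a set of dimension at least $\dim\mathcal F-1$.

*Proof:* See Appendix D. ∎

**Lemma 3.5:** Suppose that $I\in\mathcal F=\mathcal F^\dagger$, that $k(\mathcal F)=1$, and that $\mathcal F$ is spanned by rank-one matrices, not necessarily Hermitian. Then the restriction of the determinant to $\mathcal F$ is an irreducible polynomial.

*Proof:* See Appendix E. ∎

### B. The Criterion

Write $\partial K$ for the boundary of $K$ in $L$.

**Theorem 3.6:** Under Assumption A, the following statements are equivalent.

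1. $K$ is ROG.
2. $L$ is spanned by its rank-one matrices, and $K_Y$ is ROG for every $Y$ in some nonempty relatively open subset of $\partial K$.
3. $\mathcal L$ is peelable.

The idea is that, on a single block, $\partial K$ is Zariski dense in an irreducible hypersurface. A generic complex point of this hypersurface therefore carries the same information as a generic boundary point. Such a complex point can be found by solving the linear equations $Yu=0$.

*Proof:* The implication $1\Rightarrow2$ is immediate. We prove the other two by induction on $N$. All three statements hold for $N=1$, so let $N\ge2$. After a congruence, we may assume that $I\in L$.

*Several blocks.* Suppose that $k=k(\mathcal L)\ge2$. By Lemma 3.1, we may write $L=L_1\oplus\dots\oplus L_k$ and $K=K_1\times\dots\times K_k$, with $I\in L_i$ for each $i$.

If statement 3 holds, each block is peelable by Lemma 3.3. Each $K_i$ is then ROG by induction, and so is $K$.

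Suppose that statement 2 holds. A block-diagonal matrix of rank one lies in a single block, so each $L_i$ is spanned by rank-one matrices. Take $Y$ in the given open set, and number the blocks so that $Y_1$ is singular. Adding small multiples of $I$ to the other blocks keeps $Y$ in that set and gives

$$K_Y=(K_1)_{Y_1}\times K_2\times\dots\times K_k.$$

Hence $K_2,\dots,K_k$ are ROG. Varying $Y_1$ in $\partial K_1$ shows that $K_1$ satisfies statement 2. By induction all blocks are peelable, and Lemma 3.3 gives statement 3.

*One block.* Suppose that $k(\mathcal L)=1$, and put $\ell=\dim\mathcal L$. Under either statement 2 or statement 3, $\mathcal L$ is spanned by rank-one matrices; in the latter case this is Lemma 3.4. In particular $\ell\ge2$. By Lemma 3.5, the determinant is irreducible on $\mathcal L$, so

$$H=\{Y\in\mathcal L:\det Y=0\}$$

is irreducible of dimension $\ell-1$. The set $\partial K\subseteq H$ has local real dimension $\ell-1$ at every point. By (F3),

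$$\text{every proper subvariety of }H\text{ meets }\partial K\text{ in a nowhere dense subset of }\partial K.\tag{6}$$

$3\Rightarrow1$. The admissible matrices lie in $H$. By Lemmas 3.3 and 3.4 and (F2), they contain a nonempty Zariski open subset of $H$. By (6), they contain a dense subset of $\partial K$. For each admissible $Y\in\partial K$, the face (4) is ROG by induction, so $Y$ is a sum of rank-one elements of $K$.

Let $G$ be the cone of all such sums. It is closed, because it is generated by a compact set of trace-one matrices. Hence $\partial K\subseteq G$. Since $\ell\ge2$, there is a nonzero traceless matrix in $L$. The line in this direction through any interior point of $K$ meets $\partial K$ on both sides. Thus $K=G$.

$2\Rightarrow3$. Since $I\in L$, there are linearly independent vectors $x_1,\dots,x_N$ with $x_ix_i^\dagger\in L$. The polynomial

$$h_i(Y)=x_i^\dagger\operatorname{adj}(Y)\,x_i$$

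has degree $N-1$ on $\mathcal L$ and is nonzero at $I$. It is not divisible by the irreducible polynomial $\det$, so it does not vanish identically on $H$.

Let $O$ be the part of the open set in statement 2 on which all $h_i$ are nonzero. By (6), $O$ is nonempty, open in $\partial K$, and Zariski dense in $H$.

Take $Y\in O$. Its adjugate is nonzero, so $Y$ has rank $N-1$ and $\operatorname{adj}Y=\lambda uu^\dagger$, where $u$ spans $\ker Y$. This is condition (a). From $h_i(Y)\ne0$ we get $x_i^\dagger u\ne0$, and hence $x_i\in\mathcal Lu$, for every $i$. Therefore

$$\mathcal Lu=\mathbb C^N.\tag{7}$$

In particular $\rho=N$ and $(u,Y)\in\mathcal E(\mathcal L)$. If $\mathcal Lx\subseteq\operatorname{range}Y=u^\perp$, then $x$ is orthogonal to $\mathcal L^\dagger u=\mathcal Lu$, so $x=0$ by (7). This is condition (b). Finally, $K_Y$ is ROG, so (c) holds by induction.

Thus the constructible set of pairs in $\mathcal E(\mathcal L)$ with admissible $Y$ projects onto a Zariski dense subset of $H$. Its nonempty fibers are punctured lines, so it has dimension $\ell$. By (5), this is the dimension of $\mathcal E(\mathcal L)$. By (F2), $\mathcal L$ is peelable. ∎

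### C. The Algorithm and Its Complexity

To *draw* an element of a linear space, we compute a basis and form a combination with fresh random coefficients.

---

**Algorithm 1: Test for universal tightness**

**Input:** Linear equations defining $\mathcal L$.

**Output:** "tight" or "not tight".

1. Draw $Y\in\mathcal L$. If $Y$ is singular, output "not tight" and stop. Otherwise set $\mathcal F:=\mathcal LY^{-1}$ and $n:=N$.
2. Compute $k:=k(\mathcal F)$ by Lemma 3.1.
3. Draw $u\in\mathbb C^n$, and then draw $Y$ from $\{Y\in\mathcal F:Yu=0\}$.
4. If $Y$ violates (a) or (b), output "not tight" and stop.
5. Set $\mathcal F:=\mathcal F_Y$ and $n:=n-k$.
6. If $n=0$, output "tight". Otherwise return to step 2.

---

**Theorem 3.7:** Suppose that Assumption A holds.

1. With independent complex Gaussian coefficients and exact arithmetic, Algorithm 1 decides universal tightness of $\mathcal R$ with probability one. It uses $O(mN^4+N^9)$ field operations and zero tests.
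2. For rational $E_1,\dots,E_m$ and any $\eta\in(0,1/2)$, a probabilistic Turing machine decides universal tightness with error probability at most $\eta$, in time polynomial in the input length and $\log(1/\eta)$.

*Proof:* By Assumption A, the matrix drawn in step 1 is almost surely invertible. The pair drawn in step 3 almost surely lies in $\mathcal E(\mathcal F)$ and avoids any prescribed proper subvariety of it. By Lemma 3.3 and (F2), the matrix $Y$ is almost surely admissible if $\mathcal F$ is peelable, and almost surely inadmissible otherwise.

A peelable space therefore passes step 4 and is replaced by a peelable space. A nonpeelable space is either rejected or replaced by a smaller nonpeelable space. Since the space of size zero is peelable, a nonpeelable input is eventually rejected. Correctness follows from Theorem 3.6 and Lemma 2.1.

A basis of $\mathcal L$ costs $O(mN^4+N^6)$ operations, and there are at most $N$ rounds. The space $\mathcal Z(\mathcal F)$ is the solution set of $O(n^4)$ linear equations in at most $n^2$ unknowns. They can be formed and solved in $O(n^8)$ operations. Condition (b) concerns the linear system $v^\dagger Fx=0$, where $v$ and $F$ range over bases of $\ker Y^\dagger$ and $\mathcal F$. This and the remaining steps cost no more. This proves part 1.

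For part 2, run the algorithm with indeterminates in place of the random coefficients. This run involves finitely many rational functions. For almost all complex values of the indeterminates, all of them are defined and none of the nonzero ones vanishes. The Gaussian run therefore follows the same branches almost surely, so the symbolic run gives the correct answer.

We do not expand the rational functions. We store each numerator and denominator as a node of one growing division-free arithmetic circuit. The input constants need polynomially many gates, and each field operation adds a bounded number. Separating the real and imaginary parts of the coefficients gives a circuit over $\mathbb Z$ of polynomial size.

Each zero test now asks whether such a circuit computes the zero polynomial. This problem has a randomized polynomial-time algorithm with bounded error, with no restriction on the degree: evaluate the circuit at random integers modulo a random prime of polynomial length [16], [17]. Repetition and a union bound over the polynomially many tests give total error at most $\eta$. ∎

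Removing Assumption A would require solving a different problem. The cone $\{\operatorname{diag}(Z,Z):Z\in K\}$ is ROG exactly when $K=\{0\}$. An unconditional test would therefore also decide exact homogeneous semidefinite feasibility.

**Example.** Let $\mathcal L$ be the space of Toeplitz matrices of size $N\ge2$, which corresponds to a uniform linear array. Here $\mathcal Lx=\mathbb C^N$ for every $x\ne0$. Hence $k=1$, and (b) holds for every singular $Y$.

For generic $u$, the function $\sum_su_s\zeta^{-s}$ has $N-1$ distinct nonzero roots $\zeta_i$. The solutions of $Yu=0$ form a space of dimension $N-1$, spanned by the rank-one matrices $[\zeta_i^{\,r-s}]_{r,s}$. A generic solution has rank $N-1$, and $\mathcal L_Y$ is similar to the space of all diagonal matrices. The second round has $k=N-1$ and $Y=0$, and the test accepts. We recover Carathéodory's decomposition of positive semidefinite Toeplitz matrices. The roots serve only to explain the run; the algorithm never computes them.

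## IV. APPLICATIONS

### A. Structured Steering with an Uncertainty Region

We now add inequalities to $\Omega$. Homogeneous constraints $p^\dagger B_ip\ge0$, such as the conic and exterior conic constraints of [1], replace $\Delta$ by

$$D=\{Z\in\Delta:\operatorname{tr}(B_iZ)\ge0,\ i=1,\dots,s\}.\tag{8}$$

For $J\subseteq\{1,\dots,s\}$, put $\mathcal L^J=\{Y\in\mathcal L:\operatorname{tr}(B_iY)=0,\ i\in J\}$.

The general constraint of [1] is $p^\dagger Ap+2\Re(b^\dagger p)+c\ge0$. The relaxation used there introduces a vector $w$ with $ww^\dagger\preceq Z$ and $\operatorname{tr}(AZ)+2\Re(b^\dagger w)+c\ge0$. The largest possible value of $\Re(b^\dagger w)$ is $\sqrt{b^\dagger Zb}$. Eliminating $w$ thus gives

$$D=\{Z\in\Delta:g(Z)\ge0\},\qquad g(Z)=\operatorname{tr}(AZ)+2\sqrt{b^\dagger Zb}+c.\tag{9}$$

For $\beta\in\mathbb C$, put

$$\mathcal L^\beta=\{Y\in\mathcal L:\ b^\dagger Yb=\beta^2\operatorname{tr}Y,\ \ \operatorname{tr}(AY)=-(c+2\beta)\operatorname{tr}Y\}.$$

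In both (8) and (9), the rank-one points of $D$ are exactly the matrices $pp^\dagger$ with $p$ feasible. By Lemma 2.1, universal tightness means that all extreme points of $D$ have rank one.

An uncertainty region might seem able to repair a structure by cutting away its extreme points of higher rank. The next lemma rules this out for up to three strictly feasible inequalities.

**Lemma 4.1:** Suppose that Assumption A holds. Let $\varphi_1,\dots,\varphi_s$, with $s\le3$, be real linear functionals on $L$, and let $t_1,\dots,t_s\in\mathbb R$. Suppose that

$$W=\{Z\in\Delta:\varphi_i(Z)>t_i,\ i=1,\dots,s\}$$

is nonempty and consists of sums of rank-one elements of $K$. Then $K$ is ROG.

*Proof:* See Appendix F. ∎

**Theorem 4.2:** Suppose that Assumption A holds.

1. In (8), let $s\le3$. Assume that the functionals $\operatorname{tr}(B_iZ)$ are linearly independent on $L$ and all vanish at some positive definite element of $L$. Then the relaxation is universally tight if and only if all $2^s$ spaces $\mathcal L^J$ are peelable.
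2. In (9), assume that $\operatorname{tr}(AZ)$, $b^\dagger Zb$, and $\operatorname{tr}Z$ are linearly independent on $L$, and that $g$ takes both signs on $\Delta$. Then the relaxation is universally tight if and only if $\mathcal L$ is peelable and $\mathcal L^\beta$ is peelable for all but finitely many $\beta\in\mathbb C$.

In both cases, for rational data, universal tightness is decidable in randomized polynomial time with bounded error.

*Proof:* See Appendix G. ∎

For $s=1$, the hypothesis of part 1 says only that $\operatorname{tr}(B_1Z)$ takes both signs on $\Delta$. The similarity constraint $\|p-p_0\|^2\le\epsilon<2$, with $\|p_0\|=1$, also has the form (8), because (9) reduces to $p_0^\dagger Zp_0\ge(1-\epsilon/2)^2\operatorname{tr}Z$.

The criterion of part 1 is false for four inequalities. Let $L$ consist of the real symmetric $4\times4$ matrices with $Z_{13}=Z_{24}=0$. Its cone is not ROG, since the four-cycle is not chordal [5]. Now require the other four off-diagonal entries to be nonpositive. A positive definite matrix of this kind is diagonally dominant after a positive diagonal scaling. It is therefore a sum of feasible rank-one matrices supported on at most two coordinates. By closure, the constrained relaxation is universally tight.

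### B. Array Geometries and the Extension Property

Let $\Gamma=\mathbb Z^d/\Lambda$, where the subgroup $\Lambda$ is given by generators. Let $a_1,\dots,a_N\in\Gamma$ be distinct sensor positions. A character $\chi$ of $\Gamma$ defines the steering vector $p_\chi=(\chi(a_r))_{r=1}^N$. The choice $\Lambda=\{0\}$ describes continuous spatial frequencies, and $\Lambda=q\mathbb Z^d$ describes a frequency grid.

The array has the *extension property* if every positive semidefinite matrix whose $(r,s)$ entry depends only on $a_r-a_s$ is a nonnegative combination of the matrices $p_\chi p_\chi^\dagger$. This is the condition for the co-array relaxation of single-source ML estimation to be universally tight. The subsets of $\mathbb Z$ and $\mathbb Z^2$ with this property were determined in [18] and [19], respectively.

**Corollary 4.3:** The extension property is decidable in randomized polynomial time with bounded error, with $d$, $\Lambda$, and the positions all part of the input.

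*Proof:* Let $L$ be the space of Hermitian matrices whose entries depend only on $a_r-a_s$. It contains $I$. The extension property holds exactly when $K$ is ROG and every rank-one element of $K$ is a multiple of some $p_\chi p_\chi^\dagger$. Theorem 3.7 decides the first condition.

A rank-one element of $K$ has constant diagonal, so after scaling it is $pp^\dagger$ with all $|p_r|=1$. Matrices of this form correspond bijectively to the characters $\nu\mapsto\prod_rp_r^{\nu_r}$ of $\Lambda_0=\{\nu\in\mathbb Z^N:\sum_r\nu_r=0\}$.

Let $\Lambda_1$ be generated by the vectors $e_r-e_s-e_{r'}+e_{s'}$ with $a_r-a_s=a_{r'}-a_{s'}$, where the $e_r$ are the coordinate vectors. Let $\Lambda_2=\{\nu\in\Lambda_0:\sum_r\nu_ra_r=0\text{ in }\Gamma\}$. The matrix $pp^\dagger$ lies in $K$ exactly when its character is trivial on $\Lambda_1$. It equals some $p_\chi p_\chi^\dagger$ exactly when its character is trivial on $\Lambda_2$, because characters of a subgroup extend to $\Gamma$. The second condition is thus $\Lambda_1=\Lambda_2$, which Hermite normal forms decide in polynomial time [20]. ∎

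## V. CONCLUSIONS

For a fractional QCQP with any number of Hermitian equalities and a strictly feasible relaxation, universal tightness is determined by a sequence of linear algebra computations on generic complex matrices. For rational data it can be decided in randomized polynomial time. The same holds with one general or up to three homogeneous quadratic inequalities, under the hypotheses of Theorem 4.2. Under those hypotheses, one can therefore test whether the relaxation of [1] remains exact for a proposed steering structure.

We have not obtained a deterministic polynomial-time algorithm, although a deterministic polynomial-time identity test for arithmetic circuits would give one. The complexity of the problem with four or more inequalities is also left open.

## APPENDIX

### A. Proof of Lemma 2.1

Let $v$ be the maximum of the ratio over $D$. The maximizers are the points at which the nonnegative linear function $v\operatorname{tr}(M^{-1}Z)-\operatorname{tr}(M^{-1}SM^{-1}Z)$ vanishes. They form a face of $D$, which contains an extreme point. This proves sufficiency in part 1.

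Conversely, take $M=I$ and $S=C+\lambda I$, with $C$ Hermitian and $\lambda$ large. Then every linear function attains its maximum over $D$ at a rank-one point. The rank-one points form a compact set, so by separation $D$ is their convex hull.

For part 2, let $Z$ be an extreme point of $\Delta$ of rank at least two, and let $\Pi$ be the orthogonal projector onto its range. No $p\in\Omega$ lies in this range, since otherwise $Z-\epsilon pp^\dagger\in K$ for small $\epsilon>0$. By compactness, there is $\delta>0$ with $\|(I-\Pi)p\|^2\ge\delta$ on $\Omega$.

Choose a unit vector $w$ in the range of $Z$. Set $M^{-1}=I-\Pi+\epsilon\Pi$ and $z_1=Mw$. Then $v(\mathcal P)\le1/\delta$, while $v(\mathcal R)\ge w^\dagger Zw/\epsilon\to\infty$ as $\epsilon\to0$. ∎

### B. Proof of Lemma 3.1

The set $\mathcal Z=\mathcal Z(\mathcal F)$ is a commutative algebra containing $I$. Nonzero idempotents of $\mathcal Z$ that annihilate one another and sum to $I$ split $\mathcal F$ into a direct sum, after a similarity.

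Conversely, suppose that $P\mathcal FQ$ is a direct sum. It contains $PQ$, so $P\mathcal FP^{-1}=(P\mathcal FQ)(PQ)^{-1}$ is a direct sum with the same block sizes, and it contains $I$. Its block projectors belong to $P\mathcal ZP^{-1}$.

Hence $k=k(\mathcal F)$ is the number of primitive idempotents $\Pi_1,\dots,\Pi_k$ of $\mathcal Z$. Each $C\in\mathcal Z$ is the sum of $\sum_i\lambda_i(C)\Pi_i$ and a nilpotent element of $\mathcal Z$. Therefore

$$\operatorname{tr}(CC')=\sum_i\operatorname{rank}(\Pi_i)\,\lambda_i(C)\lambda_i(C'),$$

which is a form of rank $k$. Additivity follows from $\mathcal Z(\mathcal F_1\oplus\mathcal F_2)=\mathcal Z(\mathcal F_1)\oplus\mathcal Z(\mathcal F_2)$, after normalizing each summand to contain $I$.

If $\mathcal F^\dagger=\mathcal F$, then $\mathcal Z^\dagger=\mathcal Z$. The idempotents $\Pi_i$ are then normal, so they are orthogonal projectors. ∎

### C. Proof of Lemma 3.3

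We use induction on $n$. Nonsingularity of the span, the value of $k$, and conditions (a) and (b) are described by polynomial equations with quantifiers over $\mathbb C$. By (F1), they are constructible conditions on the spanning tuple and on $Y$.

For $\operatorname{rank}Y=r<n$, condition (c) says that there exist a factorization $Y=UV$ and a tuple of $r^2$ matrices whose span equals (3) and is peelable. This is constructible by induction. Peelability says that the pairs with admissible $Y$ form a set of the same dimension as $\mathcal E(\mathcal F)$. This is constructible by (F1).

For the last assertion, note first that every $(u,Y)\in\mathcal E(\mathcal F)$ satisfies

$$\operatorname{rank}Y\le n-k(\mathcal F).\tag{10}$$

Indeed, in a decomposition into $k(\mathcal F)$ blocks, maximality of $\dim\mathcal Fu$ forces every block component of $u$ to be nonzero. Every block of $Y$ is then singular.

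Let $\mathcal F=\mathcal F_1\oplus\mathcal F_2$. Then $\mathcal E(\mathcal F)=\mathcal E(\mathcal F_1)\times\mathcal E(\mathcal F_2)$. On this set, (10) and the additivity of $k$ show that (a) holds for $Y=\operatorname{diag}(Y_1,Y_2)$ exactly when it holds for both blocks. The same is true of (b), since $\mathcal Fx=\mathcal F_1x_1\oplus\mathcal F_2x_2$. It is true of (c) by induction, since $\mathcal F_Y=(\mathcal F_1)_{Y_1}\oplus(\mathcal F_2)_{Y_2}$. Finally, a product of two sets is Zariski dense exactly when both factors are. ∎

### D. Proof of Lemma 3.4

Suppose that $k(\mathcal F)=1$, and put $\ell=\dim\mathcal F$. By (5), the pairs with admissible $Y$ form a set of dimension at least $\ell$. Each such $Y$ determines $u$ up to a nonzero scalar. This proves the dimension bound.

We prove the spanning assertion by induction on $n$. By Lemma 3.3, it suffices to treat $k(\mathcal F)=1$ and $n\ge2$. Let $\mathcal G$ be the span of the rank-one matrices of $\mathcal F$. An admissible $Y=UV$ lies in $U\mathcal F_YV$, which is contained in $\mathcal G$ by induction.

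Suppose that $\mathcal G\ne\mathcal F$. By the dimension bound, $\mathcal G$ is a hyperplane of $\mathcal F$ in which the admissible matrices are Zariski dense. Hence the determinant vanishes on $\mathcal G$.

Choose a basis of $\mathcal G$ consisting of rank-one matrices $x_iy_i^\dagger$. By density, there is $(u,Y)\in\mathcal E(\mathcal F)$ with $Y$ admissible and $y_i^\dagger u\ne0$ for all $i$. Write $\operatorname{adj}Y=uv^\dagger$, where $v\ne0$ and $\operatorname{range}Y=v^\perp$. Then

$$0=\det(Y+x_iy_i^\dagger)=y_i^\dagger\operatorname{adj}(Y)\,x_i=(y_i^\dagger u)(v^\dagger x_i).$$

Thus $v^\dagger\mathcal G=0$, and $v^\dagger\mathcal F$ has dimension at most one. Since $n\ge2$, some $x\ne0$ satisfies $v^\dagger\mathcal Fx=0$. This contradicts (b). ∎

### E. Proof of Lemma 3.5

In a basis of rank-one matrices, the determinant has degree at most one in each coordinate. Suppose that $\det=f_1f_2$ on $\mathcal F$, with factors of positive degrees $d_1,d_2$. The factors are homogeneous and involve disjoint sets of coordinates. Normalize them so that $f_1(I)=f_2(I)=1$.

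For Hermitian $Y\in\mathcal F$, the polynomial $t\mapsto f_i(Y+tI)$ is monic and divides $\det(Y+tI)$. Its roots are real, so $f_i(Y)$ is real. It follows that $f_i(Y^\dagger)=\overline{f_i(Y)}$ on all of $\mathcal F$.

Let $\mathcal F_1$ be the space of directions along which $f_2$ is translation invariant, and let $\mathcal F_2$ be the corresponding space for $f_1$. Both are closed under $\dagger$. Since the factors involve disjoint coordinates, $\mathcal F=\mathcal F_1+\mathcal F_2$.

Write $I=\Pi_1+\Pi_2$ with Hermitian $\Pi_i\in\mathcal F_i$. Then $f_i(\Pi_i)=1$, and

$$\det(s\Pi_1+t\Pi_2)=s^{d_1}t^{d_2}.$$

Hence $\Pi_1$ and $\Pi_2$ are complementary orthogonal projectors of ranks $d_1$ and $d_2$.

Let $Y\in\mathcal F_1$ be Hermitian. For small $|\epsilon|$ and every $t>0$,

$$\det(\Pi_1+\epsilon Y+t\Pi_2)=f_1(\Pi_1+\epsilon Y)\,t^{d_2}\ne0.$$

This matrix is positive definite at $t=1$, and hence for all $t>0$. Letting $t\to0$ gives $\Pi_1+\epsilon Y\succeq0$ for both signs of $\epsilon$. Consequently $Y=\Pi_1Y\Pi_1$. This extends to all of $\mathcal F_1$ by linearity, and the same argument applies to $\mathcal F_2$. Thus $\mathcal F$ splits into two blocks, contrary to $k(\mathcal F)=1$. ∎

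### F. Proof of Lemma 4.1

We show by induction on the rank that $K_Z$ is ROG for every $Z\in W$. This suffices, since $W$ is open in $\Delta$ and so contains a positive definite matrix.

The trace-one points of $K_Z$ near $Z$ lie in $W$. They are sums of rank-one elements of $K$, which must belong to the face $K_Z$. Hence the real span $V$ of $K_Z$ has a basis of matrices $x_ix_i^\dagger$.

Suppose that $\dim V\le3$. If the $x_i$ are linearly independent, then $K_Z$ is the cone generated by the $x_ix_i^\dagger$. Otherwise there are three vectors spanning a plane. In that case all boundary points of $K_Z$ have rank at most one, and they generate $K_Z$. In both cases $K_Z$ is ROG.

Suppose that $\dim V\ge4$. The traceless matrices in $V$ form a space of dimension at least three. On this space, the map $(\varphi_1,\dots,\varphi_s)$ has a nonzero kernel or is surjective. So there is a nonzero traceless $Y\in V$ with $\varphi_i(Y)\ge0$ for all $i$.

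The ray $Z+tY$, $t\ge0$, meets the relative boundary of $K_Z$ at a point of $W$. All nearby trace-one boundary points lie in $W$ and have smaller rank than $Z$, so their faces are ROG by induction. The same holds for their positive multiples. Statement 2 of Theorem 3.6 therefore holds for $K_Z$, identified through (4), and $K_Z$ is ROG. ∎

### G. Proof of Theorem 4.2

*Part 1.* Each $\mathcal L^J$ satisfies Assumption A, so it is peelable exactly when $K\cap\mathcal L^J$ is ROG. An extreme point of $D$ with active set $J$ is an extreme point of $\Delta\cap\mathcal L^J$. This proves sufficiency.

Conversely, assume universal tightness and fix $J$. The face $D\cap\mathcal L^J$ is the convex hull of its rank-one points. By linear independence, the given positive definite matrix can be perturbed within $L\cap\mathcal L^J$ so that the remaining inequalities are strict. Lemma 4.1, applied to $\mathcal L^J$ and those inequalities, shows that $K\cap\mathcal L^J$ is ROG.

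*Part 2.* Put

$$\varphi(Z)=(\operatorname{tr}(AZ),\,b^\dagger Zb),\qquad\Phi=\varphi(\Delta),\qquad\gamma(\beta)=(-c-2\beta,\,\beta^2)\quad(\beta\ge0).$$

The set $\Phi$ is compact and convex, with nonempty interior in $\mathbb R^2$. Its interior is the image of the positive definite points of $\Delta$. Regard $g$ as a continuous concave function on $\Phi$. Its zero set is the part of the curve $\gamma$ in $\Phi$, which contains no segment.

Let $D_\beta=\Delta\cap\mathcal L^\beta$, the fiber of $\varphi$ over $\gamma(\beta)$. Since $g$ takes both signs, $\gamma(\beta)$ is interior to $\Phi$ for all $\beta$ in some open interval of positive numbers. Whenever $\gamma(\beta)$ is interior, $\mathcal L^\beta$ satisfies Assumption A.

Assume universal tightness, and choose $Z_0$ with $g(Z_0)>0$. The function $g$ increases in both coordinates of $\varphi$. Lemma 4.1, with thresholds slightly below the coordinates of $\varphi(Z_0)$, shows that $K$ is ROG.

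For $\beta>0$ and $Z\in D$, we have

$$0\le g(Z)\le\operatorname{tr}(AZ)+\frac{b^\dagger Zb}{\beta}+\beta+c.$$

The affine function on the right vanishes on $D$ exactly at the points of $D_\beta$. Thus $D_\beta$ is a face of $D$, and its extreme points have rank one. By Theorem 3.6, $\mathcal L^\beta$ is peelable for all $\beta$ in the above interval. The set of $\beta\in\mathbb C$ for which $\mathcal L^\beta$ is peelable is constructible and infinite, so it is cofinite.

Conversely, assume the peelability conditions, and let $G$ be the convex hull of the rank-one points of $D$. It is compact. An extreme point of $D$ with $g>0$ is extreme in $\Delta$ and so has rank one. It remains to show that $D_\beta\subseteq G$ for all $\beta\ge0$. By Theorem 3.6, this holds whenever $\gamma(\beta)$ is interior to $\Phi$, apart from finitely many exceptional values of $\beta$.

Let $Z\in D_\beta$ and $y=\gamma(\beta)$. If $y$ is an extreme point of $\Phi$, then $D_\beta$ is a face of $\Delta$, and $Z\in G$. Otherwise $y$ is interior to $\Phi$ or to an edge of $\Phi$.

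In both cases, the curve has points interior to $\Phi$ arbitrarily close to $y$. This is clear in the first case. In the second, $g$ is negative at points of the edge arbitrarily close to $y$, since otherwise concavity would make it vanish on a segment. It is positive at interior points arbitrarily close to $y$, again by concavity. Hence $g$ vanishes somewhere in every small open half-disc at $y$ inside $\Phi$.

Choose such interior curve points $y_i\to y$ with nonexceptional parameters. Near $y$, the set $\Phi$ is a disc or a half-disc. We can therefore write $y_i=(1-t_i)y+t_i\varphi(Z_i)$, with $Z_i\in\Delta$ and $t_i\ge0$ tending to zero. The matrices $(1-t_i)Z+t_iZ_i$ lie in the fibers over $y_i$, and hence in $G$. They converge to $Z$, so $Z\in G$.

*Complexity.* In part 1, run Algorithm 1 on at most eight spaces. In part 2, run it on $\mathcal L$ and on $\mathcal L^\beta$, with $\beta$ as one more random coefficient. The set of $\beta$ for which $\mathcal L^\beta$ is peelable is finite or cofinite, so the Gaussian run is correct almost surely. The circuit simulation in the proof of Theorem 3.7 then applies, with $\beta$ as an additional indeterminate. ∎
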